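\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\one}{\mathbf 1}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{prop}{Proposition}{\bfseries}{\itshape}
\spnewtheorem{pclaim}{Claim}{\bfseries}{\itshape}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}

\title{Stranded: The Capital Cost of Repayment in Protected DeFi Lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Capital Cost of Repayment}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A protected lending protocol pays for idle working capital and for junior capital that covers a failed collateral source. Chitra, Schneider, and Thogiti showed that sparse permissions bring this cost down to $\Theta(\sqrt N)$ for $N$ borrowing types and proportionally many accounts, when all demand arrives in one observed batch. We determine the order of the cost when borrowers draw and repay in any sequence, every admissible draw must be funded, and existing loans cannot be moved. We keep their model: one failed source, common junior capital, total demand an interior fraction of $N$, and linear spare account capacity. If borrowers choose which account to repay, the optimal cost is $\Theta(\sqrt{N\log N})$, however many accounts are added. A polynomial-time policy attains this order, and with many accounts our bounds differ by a factor $\sqrt2+o(1)$. The governing quantity is the largest bipartite hole of the permission graph. It raises the cost of prime-order projective-plane designs, which are order-optimal for batches, to $\Theta(N^{3/4})$. No other repayment convention restores the square root. Even if the protocol splits loans freely and borrowers can only repay in full, every design costs $\Omega\bigl(\sqrt N(\log N/\log\log N)^{1/4}\bigr)$.
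\end{abstract}

\section{Introduction}
A lending facility can hold ample idle cash and still refuse a loan it has promised. The 57-account design of Chitra, Schneider, and Thogiti~\cite{CST} funds any batch of sixteen unit requests with about 19.40 units of working capital. Any four borrowing types reach at most 29 of its accounts. Let sixteen other types borrow, and let every loan booked outside those accounts be repaid. Debt is now below ten, more than 9.5 units are idle, and the four types are entitled to one unit each. Together they can reach less than 3.41. No routing of the first sixteen loans avoids this outcome.

The design comes from a general tradeoff. Wide permissions save working capital, while narrow permissions limit the loss that junior capital must cover when a collateral source fails. The main theorem of~\cite{CST} balances the two at extra cost $\Theta(\sqrt N)$. Its authors note that their construction serves one observed batch, and they leave irreversible loans and recovered principal untreated. An operating market has both. We ask what protected lending costs in such a market.

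When borrowers choose the account they repay, the answer is $\Theta(\sqrt{N\log N})$ (Proposition~\ref{prop:frontier}). The obstruction differs from the batch one. The batch square root comes from a limit on the number of accounts, and it falls to $O(\log N)$ when that limit is removed. The cost of repayment persists with any number of accounts. We also determine the tradeoff between the two kinds of capital up to constants, for surplus at most $N^{1-\varepsilon}$, and give a factor-three test for a fixed graph.

A curator might hope to escape by spreading each loan over many accounts and crediting repayments pro rata. Borrowers could then no longer decide where cash is released. Proposition~\ref{prop:whole} shows that the square root is unattainable under this rule and under every other rule for crediting repayments. Its proof uses only unit loans that are repaid in full. Borrowers whose loans look alike can force the protocol to replace them with loans that differ, and repeating this step drives a bounded potential past its maximum. For this weaker promise our upper and lower bounds do not match.

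All results concern worst-case service without refinancing, under the single-source loss model of~\cite{CST}. Asymptotic statements take demand proportional to $N$ and linear spare account capacity. Section~\ref{sec:model} fixes the model, Section~\ref{sec:frontier} derives the frontier, Section~\ref{sec:underwriting} treats fixed graphs, and Section~\ref{sec:whole} varies the repayment rule.

\section{Security setting and lending model}
\label{sec:model}

\subsection{Accounts, permissions, and losses}
There are $N$ borrowing types and $M$ lending accounts. The matrix $H\in\{0,1\}^{N\times M}$ records permissions, and $N_H(U)$ is the set of accounts open to some type in $U$. Account $f$ commits $a_f\in[0,1]$. For a vector $v$ and an index set $S$, write $v(S)$ for the sum of $v$ over $S$. Outstanding debts must lie in
\[
 \mathcal D_s=\{x\in[0,1]^N:\one^\top x\le s\},\qquad 1\le s<N.
\]
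A \emph{design} is a pair $(H,a)$. It has working capital $C=a([M])$ and surplus $\Delta=C-s$. The capital closed to all of $U$ is
\[
 b(U)=C-a(N_H(U)).
\]

One source may fail and drain the accounts open to its type, and each account's principal can be lost once. A common junior pool pays the claims. The failure may occur while no loans are outstanding, so full protection needs, as in~\cite{CST}, junior capital
\[
 K=\max_i a(N_H(i)).
\]

\subsection{Three service promises}
A \emph{book} is a matrix $z\ge0$ supported on $H$. It has debts $x_i=\sum_fz_{if}$ and idle balances $y_f=a_f-\sum_iz_{if}$, which must be nonnegative. The facility starts from the empty book. A \emph{policy} places each new loan using the whole history, and never moves an existing loan.

\emph{Batch service} asks that every $x\in\mathcal D_s$ be the debt vector of some book. By \cite[Claim~1]{CST}, this holds exactly when
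\begin{equation}
 a(N_H(U))\ge\min\{|U|,s\}\qquad(U\subseteq[N]).
 \label{eq:batch}
\end{equation}
We require~\eqref{eq:batch} of every design, so $\Delta\ge0$.

\emph{Revolving service} asks for a policy that funds every draw in every finite sequence of draws and repayments. A type may draw any amount that keeps $x$ in $\mathcal D_s$. It may repay any part of any position $z_{if}$. This is the situation in which a type consists of many small borrowers, each with a loan at one account. Revolving service implies~\eqref{eq:batch}.

\emph{Whole-loan service} asks for a policy that handles only two kinds of event. A set of debt-free types may request one unit each, keeping $x$ in $\mathcal D_s$. The policy sees the entire set and may split each loan arbitrarily. Alternatively, a type may repay its whole debt. A full repayment leaves no choice of account to credit. Every convention for partial repayments therefore includes these sequences, and so does revolving service.

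\subsection{Prices and benchmarks}
At fixed prices $r_C,r_J>0$, a design has extra funding cost
\[
 E=r_C\Delta+r_JK.
\]
The nonlinear bills in \cite[Assumption~1]{CST} lie between two such expressions, so our order statements apply to them as well.

\begin{assumption}[Interior demand and headroom]
\label{ass:regime}
For constants $0<\theta_-\le\theta_+<1$ and $\delta>0$, we have $\theta_-\le s/N\le\theta_+$ and $M\ge s+\delta N$.
\end{assumption}
Asymptotic notation refers to $N\to\infty$ under this assumption. Constants may depend on $\theta_\pm$, $\delta$, and the prices, but not on $M$.

We place no upper bound on $M$, and for batches this freedom matters. Open one account for each set of $d=\lceil(N/s)\ln N\rceil$ types, and divide $C=s+1$ equally among them. Then $a(N_H(U))\ge C(1-e^{-d|U|/N})$. This function of $|U|$ is increasing and concave, vanishes at zero, and is at least $s$ at $|U|=s$. Hence~\eqref{eq:batch} holds with $\Delta=1$ and $K=Cd/N=O(\log N)$. Table~\ref{tab:costs} compares the three promises.

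\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{5pt}
\caption{Least extra funding cost under Assumption~\ref{ass:regime}. The first row is from~\cite{CST}.}
\label{tab:costs}
\begin{tabular}{@{}lll@{}}
\toprule
Service & Accounts & Cost\\
\midrule
Batch & $M=\Theta(N)$ & $\Theta(\sqrt N)$\\
Batch & sufficiently many & $O(\log N)$\\
Whole-loan & any $M$ & $\Omega\bigl(\sqrt N(\log N/\log\log N)^{1/4}\bigr)$ and $O(\sqrt{N\log N})$\\
Revolving & any $M$ & $\Theta(\sqrt{N\log N})$\\
\bottomrule
\end{tabular}
\end{table}

\section{The service--exposure frontier under repayment}
\label{sec:frontier}
For a batch, a group of types needs access to $s$ units only if it could borrow that much. With repayment, a group needs this access as soon as it could borrow more than the surplus. Such small groups can cover almost all the capital only if each type is widely exposed.

\begin{prop}[Repayment requires wider access]
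\label{prop:physical}
Suppose a design provides revolving service and $k=\lfloor\Delta\rfloor+1\le N-s$. For any number of accounts and any balances,
\begin{equation}
 K\ge C\left(1-\frac{k-1}N\right)\left(1-(\Delta/C)^{1/k}\right).
 \label{eq:physical}
\end{equation}
\end{prop}

\begin{pclaim}[Stranded repayments]
\label{cl:stranded}
Under revolving service, $b(U)\le\Delta$ whenever $\Delta<|U|\le N-s$.
\end{pclaim}
\begin{proof}
Suppose $b(U)>\Delta$, so that $a(N_H(U))<s$. Let types outside $U$ draw $s$ in total. The idle amount $Y=y(N_H(U))$ is then at most $\Delta$. Now let every position outside $N_H(U)$ be repaid. This leaves $Y$ unchanged and reduces total debt to $a(N_H(U))-Y<s-Y$. Since also $|U|>Y$, the types in $U$ may draw more than $Y$. They cannot be funded.
\end{proof}
The argument applies even to a policy that knows $U$ in advance.

\begin{proof}[of Proposition~\ref{prop:physical}]
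Let $d_f$ be the number of types with access to $f$. Then $\sum_fa_fd_f=\sum_ia(N_H(i))\le NK$. A uniformly random set $U$ of $k$ types misses $f$ with probability
\[
 \binom{N-d_f}{k}\Big/\binom Nk\ge\left(1-\frac{d_f}{N-k+1}\right)_+^k.
\]
The right side is convex and nonincreasing in $d_f$. Claim~\ref{cl:stranded} and Jensen's inequality with weights $a_f/C$ give
\[
 \frac\Delta C\ge\frac{\mathbb E\,b(U)}C\ge\left(1-\frac{NK}{C(N-k+1)}\right)_+^k.
\]
Take $k$th roots and rearrange.
\end{proof}

At $\Delta=0$, inequality~\eqref{eq:physical} forces complete access to all funded accounts. In general, $1-e^{-t}\ge t/(1+t)$ turns it into
\begin{equation}
 K\ge s\left(1-\frac\Delta N\right)\frac{\ell}{\Delta+1+\ell}
 \qquad\text{whenever }\ell>0\text{ and }\Delta\le se^{-\ell}.
 \label{eq:simple}
\end{equation}

\subsection{Service from small holes}
The obstruction in Claim~\ref{cl:stranded} is a \emph{hole}: many types and much capital with no permission between them. A graph without large holes can lend indefinitely. The proof adapts the tight-set method of Feldman, Friedman, and Pippenger~\cite{FFP} to divisible capital, using two scales of expansion as in Haxell~\cite{Haxell}.

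Write $\bar x_i=1-x_i$ for the undrawn line of type $i$, and put
\[
 g(U)=y(N_H(U))-\bar x(U).
\]
Call a book \emph{$m$-safe} if $g(U)\ge0$ whenever $|U|\le m$. By max-flow/min-cut, this means that the idle balances can fund the undrawn lines of any set of at most $m$ types. Repayment preserves safety. Indeed, when $i$ repays account $f$, both terms of $g(U)$ rise equally if $i\in U$, and the second is unchanged if $i\notin U$.

\begin{pclaim}[A witness for revolving service]
\label{cl:witness}
Let $m,\varphi\ge0$. Suppose $a(N_H(U))\ge|U|$ when $|U|\le m$, and $b(U)\le\varphi$ when $|U|>m$. If $\Delta\ge2m+\varphi$, the design provides revolving service.
\end{pclaim}
\begin{proof}
The empty book is $m$-safe, so it suffices to fund each draw safely. When type $i$ draws, fund as much of the request as is possible while keeping the book $m$-safe. A maximum exists by compactness. Suppose some of the request remains. In the resulting book, $\bar x_i>0$ and total idle capital exceeds $\Delta$. Hence
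\begin{equation}
 y(N_H(U))>\Delta-\varphi\ge2m\qquad\text{if }|U|>m.
 \label{eq:barrier}
\end{equation}
In particular, $g(U)>0$ for $m<|U|\le2m$.

Call $U$ \emph{tight} if $|U|\le m$ and $g(U)=0$. The function $g$ is submodular, so tight sets $U,V$ satisfy $g(U\cup V)+g(U\cap V)\le0$. Both terms are nonnegative. Thus $g(U\cup V)=0$, which forces $|U\cup V|\le m$. It follows that the union $T$ of all tight sets omitting $i$ is tight.

We have $y(N_H(T\cup\{i\}))>\bar x(T)=y(N_H(T))$. If $|T\cup\{i\}|\le m$, this follows from safety and $\bar x_i>0$. Otherwise it follows from~\eqref{eq:barrier}. Some account $f\in N_H(i)\setminus N_H(T)$ therefore has $y_f>0$. Lending from $f$ to $i$ lowers $g(U)$ only when $i\notin U$ and $f\in N_H(U)$, and no such set is tight. A small further loan is safe, contradicting maximality.
\end{proof}

\subsection{A polynomial-time policy}
The preceding policy may inspect exponentially many sets. On a random graph it is enough to watch individual types and reserve cash for those that are running short, an idea due to Aggarwal et al.~\cite{Aggarwal}.

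\begin{pclaim}[Service by reservations]
\label{cl:policy}
Fix $\varepsilon\in(0,1)$. Under Assumption~\ref{ass:regime}, for large $N$ and $200\ln N\le\Delta\le N^{1-\varepsilon}$, a random design with surplus $\Delta$ has the following properties with probability $1-o(1)$. Its exposure is $K=O(N\ln N/\Delta)$, and a deterministic policy provides revolving service using at most $\Delta$ maximum-flow computations per draw.
\end{pclaim}
\begin{proof}
Put $m=\lfloor\Delta/81\rfloor$, $p=2\ln N/m\le1$, and $\tau=15\ln N$. Divide $C=s+\Delta$ equally among $M_0=\min\{M,N\}\ge C$ accounts. Grant each permission to these accounts independently with probability $p$. Let $e(U,S)$ count permissions between types $U$ and funded accounts $S$. Appendix~\ref{app:policy} shows that, with probability $1-o(1)$,
\begin{enumerate}
\item[(i)] $e(U,S)<\tau|U|$ whenever $1\le|U|=|S|\le m$;
\item[(ii)] $e(U,S)\ge\tau m$ whenever $|U|=m$ and $|S|=80m$;
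\item[(iii)] every type reaches between $pC/2$ and $2pC$ units of capital.
\end{enumerate}
Property (iii) gives the bound on $K$.

\proofstep{Step 1: rich and poor types.}
For $y'\in[0,1]^{M_0}$, call type $j$ \emph{rich} if $y'(N_H(j))\ge\tau$, and \emph{poor} otherwise. Consider
\begin{equation}
 \sum_{j\in U}y'(N_H(j))=\sum_{f}y'_f\,e(U,\{f\}).
 \label{eq:doublecount}
\end{equation}
If $y'(N_H(U))<|U|\le m$, the right side is at most the sum of the $|U|$ largest values of $e(U,\{f\})$. By (i), $U$ then contains a poor type. So $y'$ can fund one unit for each member of any set of at most $m$ rich types. If $y'$ has total at least $80m$ and $|U|=m$, the right side of~\eqref{eq:doublecount} is at least the sum of the $80m$ smallest values. By (ii), $U$ then contains a rich type. So such a vector has fewer than $m$ poor types.

In the empty book every type is rich, since $pC/2\ge81\ln N$. That book is therefore $m$-safe.

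\proofstep{Step 2: reserve.}
Suppose type $i$ draws at an $m$-safe book. Start with $R=\{i\}$, and reserve idle capital for the undrawn line of $i$. Let $y'$ be the unreserved idle balances. While some $j\notin R$ is poor for $y'$, add $j$ to $R$ and extend the reservation to its undrawn line by shortest augmenting paths.

Safety makes each extension possible provided $|R|\le m$. An augmenting path never lowers the total reserved at an account, so poor types stay poor. Moreover, $y'$ has total at least $\Delta-m\ge80m$. The poor set $(R\setminus\{i\})\cup\{j\}$ thus has fewer than $m$ members, and $|R|\le m$ persists. The loop ends after at most $m$ flow computations.

\proofstep{Step 3: lend.}
Fund the draw from the reservation of $i$. For any $U$ with $|U|\le m$, the remaining reservations cover the undrawn lines of $U\cap R$, and $y'$ covers the rich set $U\setminus R$. The new book is $m$-safe, and the reservations can be discarded.
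\end{proof}

For $\Delta<200\ln N$, complete access gives $K=O(N)$. Combining these two designs with~\eqref{eq:simple} at $\ell=(\varepsilon/2)\ln N$, the least junior capital for revolving service at surplus $\Delta$ is
\begin{equation}
 \boxed{\Theta\!\left(\frac{N\ln N}{\Delta+\ln N}\right)\qquad(0\le\Delta\le N^{1-\varepsilon}),}
 \label{eq:curve}
\end{equation}
with constants depending on $\varepsilon$. The batch curve at $M=N$ is $\Theta(N/(\Delta+1))$~\cite{CST}.

\subsection{Pricing revolving service}
\begin{prop}[The optimal cost of revolving protected lending]
\label{prop:frontier}
Under Assumption~\ref{ass:regime}, let $E^*$ be the infimum of $r_C\Delta+r_JK$ over designs providing revolving service. Put $\Lambda=\sqrt{2r_Cr_J\,s\ln N}$. Then, uniformly in $M$,
\begin{equation}
 (1-o(1))\,\Lambda\le E^*\le\left(\sqrt2+\sqrt{s/M}+o(1)\right)\Lambda.
 \label{eq:frontier}
\end{equation}
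Cost $O(\Lambda)$ is attainable with a polynomial-time policy. Every revolving design of cost $O(\Lambda)$ has $\Delta=\Theta(\sqrt{N\log N})$ and $K=\Theta(\sqrt{N\log N})$.
\end{prop}
\begin{proof}
For the lower bound we may assume $\Delta\le\Lambda/r_C$. Apply~\eqref{eq:simple} with $\ell=\ln(sr_C/\Lambda)=(\frac12-o(1))\ln N$, and write $D=\Delta+1+\ell$. The AM--GM inequality gives
\[
 r_C\Delta+r_JK\ge r_CD+(1-o(1))\frac{r_Js\ell}{D}-r_C(1+\ell)\ge(1-o(1))\Lambda.
\]

For the upper bound, fund $M_0=\min\{M,\lceil N\ln N\rceil\}$ accounts equally. Put $\rho=s/M_0$, so that $\sqrt\rho=\sqrt{s/M}+o(1)$. Choose
\[
 m=\left\lceil\sqrt{\frac{r_Js\ln N}{4r_C}}\,\right\rceil,\qquad
 t=\left\lceil m\sqrt{2/\rho}\,\right\rceil,\qquad
 C=\frac{s+2m}{1-t/M_0}.
\]
Then $C=(1+o(1))s\le M_0$ and
\[
 \Delta=2m+tC/M_0=(1+o(1))\,m\,(2+\sqrt{2\rho}).
\]
Let $\ell'=2+\ln\max\{N/m,M_0/t\}=(\frac12+o(1))\ln N$. Grant each permission independently with probability $p=\ell'(1/m+1/t)$. The probability that some $m$ types all miss some $t$ funded accounts is at most
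\[
 (eN/m)^m(eM_0/t)^te^{-pmt}\le e^{-(m+t)}.
\]
Outside this event, $b(U)\le tC/M_0$ whenever $|U|\ge m$. Appendix~\ref{app:small} shows that, with probability $1-o(1)$, also $a(N_H(U))\ge|U|$ for $|U|\le m$, and $K=(1+o(1))pC$. Claim~\ref{cl:witness} with $\varphi=tC/M_0$ gives revolving service. Our choice of $m$ makes $r_JpC=(1+o(1))\,r_Cm(2+\sqrt{2\rho})$. The cost is therefore
\[
 (2+o(1))\,r_Cm\,(2+\sqrt{2\rho})=(\sqrt2+\sqrt\rho+o(1))\,\Lambda.
\]

Claim~\ref{cl:policy} at $\Delta=\sqrt{N\ln N}$ gives the polynomial-time statement. Finally, cost $O(\Lambda)$ bounds both $\Delta$ and $K$ from above. Equation~\eqref{eq:curve} gives $K(\Delta+\ln N)=\Omega(N\ln N)$, which then bounds both from below.
\end{proof}

\section{Underwriting a fixed graph for revolving service}
\label{sec:underwriting}
Revolving service quantifies over arbitrarily long histories, but one static quantity nearly decides it. Define the \emph{hole size} of a design by
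\[
 h(H,a)=\max_{U\subseteq[N]}\min\{|U|,b(U)\}.
\]

\begin{pclaim}[A factor-three test]
\label{cl:test}
Suppose a design satisfies~\eqref{eq:batch} and $h\le\min\{s,\lfloor N-s\rfloor\}$. Then
\[
 \Delta\ge3h\quad\Longrightarrow\quad\text{revolving service}\quad\Longrightarrow\quad\Delta\ge h.
\]
\end{pclaim}
\begin{proof}
The first implication is Claim~\ref{cl:witness} with $m=\varphi=h$. If $\Delta<h$, some $U$ has $|U|>\Delta$ and $b(U)>\Delta$. A subset of size $\lfloor\Delta\rfloor+1\le N-s$ then violates Claim~\ref{cl:stranded}.
\end{proof}

The test extends to unequal type caps $c_i$. Replace $|U|$ by $c(U)$ and $\bar x_i$ by $c_i-x_i$ throughout, and assume $h\le\min\{s,\,c([N])-s-\max_ic_i\}$. The proofs of Claims~\ref{cl:stranded} and~\ref{cl:witness} are unchanged. In the last step, take a minimal subset whose total cap exceeds $\Delta$.

\paragraph{Projective planes.}
The explicit designs in~\cite{CST} use the points of a projective plane as types and its lines as accounts. They attain the optimal batch order at $M=N$, but they have large holes.

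\begin{pclaim}[Projective planes under repayment]
\label{cl:planes}
Let $H$ be the point--line incidence matrix of $\operatorname{PG}(2,q)$ for an odd prime $q$, so that $N=M=q^2+q+1$. Let $\theta_-\le s/N\le\theta_+$. The least cost of revolving service on $H$, allowing unequal balances, is $\Theta(N^{3/4})$.
\end{pclaim}
\begin{proof}
Represent field elements by the integers $0,\ldots,q-1$. Take the affine points $(\xi,\eta)$ with $\xi<\sqrt q/2$ and $\eta>q/2$. Take the lines $\eta=\alpha\xi+\beta$ with $\alpha<\sqrt q/2$ and $\beta<q/4$. Each family has at least $q^{3/2}/8$ members. There is no incidence between them, because $0\le\alpha\xi+\beta<q/2$. Projective transformations act transitively on lines, so by averaging some image of the line family holds at least $(C/N)q^{3/2}/8$ units. If $\Delta<\theta_-q^{3/2}/8$ and $q$ is large, any $\lfloor\Delta\rfloor+1$ points of the corresponding image violate Claim~\ref{cl:stranded}.

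For the upper bound put $\sigma=\sqrt q/(q+1)=\Theta(N^{-1/4})$, and use equal balances with $\Delta=3\sigma N$. Since $\Delta\ge\sigma^2(N-s)$, the spectral certificate in~\cite{CST} gives~\eqref{eq:batch}. Tanner's bound~\cite{Tanner} states that
\[
 |N_H(U)|\ge\frac{|U|}{\sigma^2+(1-\sigma^2)|U|/N}.
\]
A nonempty $U$ therefore misses at most $\sigma^2N^2/|U|$ accounts, so $h\le\sigma N$. Claim~\ref{cl:test} gives revolving service, and $K\le q+1$.
\end{proof}

\paragraph{The 57-account graph.}
At $q=7$ and $s=16$, the exact batch minima are $C=912/47\approx19.40$ and $K=128/47\approx2.72$~\cite{CST}. A conic has eight points, no three collinear, so it meets $64-28=36$ lines and misses 21. By averaging, some conic $U$ has $b(U)\ge21C/57$. If $\Delta<8$, Claim~\ref{cl:stranded} gives $21C/57\le C-16$ and hence $\Delta>9$, a contradiction. Each account is open to eight types, so revolving service needs
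\[
 C\ge24,\qquad K\ge8C/57\ge64/19\approx3.37.
\]
The required surplus more than doubles.

\section{Changes in the repayment rule}
\label{sec:whole}
Claim~\ref{cl:stranded} lets borrowers release cash at chosen accounts. A protocol can deny them that choice by making each loan a bundle of positions that are repaid together. The next result applies to every such protocol.

\begin{prop}[No repayment rule restores the square root]
\label{prop:whole}
Let $\theta_-\le s/N\le\theta_+$. There is a constant $c>0$, depending only on $\theta_-$, such that for all large $N$ and every $M$, each design providing whole-loan service satisfies
\[
 \max\{\Delta,K\}\ge c\sqrt N\left(\frac{\ln N}{\ln\ln N}\right)^{1/4}.
\]
\end{prop}

We attach a short vector of statistics to the loans of each group of borrowers. There are so many groups that some have nearly equal vectors. Claim~\ref{cl:split} shows that the policy can be forced to separate such groups. Conservation of capital then makes the sum of squared norms grow in every round, although that sum is bounded.

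\paragraph{Parameters.}
Suppose a design violates the proposition, and fix a policy that serves it. Put $B=2c\sqrt N(\ln N/\ln\ln N)^{1/4}$, so that $\Delta+1\le B$ and $K\le B$. Define
\[
 n=\lfloor s\rfloor,\qquad w=\left\lfloor\frac n{4B+1}\right\rfloor,\qquad
 G=\lfloor n/w\rfloor\ge4B,\qquad A=B/w.
\]
Then $A=(4+o(1))B^2/n\ge1$. Let $L$ be the power of two with $64A^2\le L<128A^2$. We have $L\le c'c^4\ln N/\ln\ln N$, where $c'$ depends only on $\theta_-$. The logarithm of $2L^6(2L^4)^{2L}$ is $(8+o(1))L\ln L\le(8c'c^4+o(1))\ln N$, whereas $G\ge\sqrt N$. For small $c$ and large $N$, therefore,
\begin{equation}
 G\ge2L^6(2L^4)^{2L},\qquad Lw\le N-n.
 \label{eq:room}
\end{equation}

\paragraph{Groups and signatures.}
Choose $n$ types, and among them $G$ disjoint \emph{ordinary groups} of size $w$. From the other types choose $L$ disjoint \emph{probe groups} $X_1,\ldots,X_L$ of size $w$. A book is \emph{at rest} if exactly the $n$ chosen types hold unit loans.

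Measure money in multiples of $w$. The loans of a group then form a probability measure on accounts. Whenever $n$ loans are outstanding, the idle balances form a measure of mass $(C-n)/w\le A$. For a measure $\mu$ and a function $\phi$ on accounts, write $\mu(\phi)=\sum_f\mu_f\phi(f)$.

Let $\omega_l$ be the indicator of the accounts closed to all of $X_l$, and let $\bar\omega=L^{-1}\sum_l\omega_l$. Take an $L\times L$ Hadamard matrix $W$, and put $u_t=L^{-1}\sum_lW_{tl}\,\omega_l$. Orthogonality of the columns gives the pointwise identities
\begin{equation}
 \sum_tW_{tl}u_t=\omega_l,\qquad\sum_tu_t^2=\bar\omega\le1.
 \label{eq:hadamard}
\end{equation}
Let $\psi=(u_1,\ldots,u_L,u_1^2,\ldots,u_L^2)$, so that $\|\psi(f)\|\le\sqrt2$ in Euclidean norm. The \emph{signature} of a group with loans $\nu$ is $\nu(\psi)\in[-1,1]^{2L}$.

\begin{pclaim}[Similar loans can be forced apart]
\label{cl:split}
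Let $\nu$ be a probability measure on accounts with $\nu(\bar\omega)\ge1/2$, and put $v=\nu(\psi)$. Suppose the policy has reached a book at rest in which $L$ ordinary groups have signatures within $L^{-2}$ of $v$. Then some continuation, involving only these groups and the probes, ends at rest with one of these signatures farther than $L^{-2}$ from $v$.
\end{pclaim}
\begin{proof}
Let $\nu_1,\ldots,\nu_L$ be the loans of the groups and $y_*$ the idle balances. Let all $L$ groups repay and all probes borrow. Write $\zeta_l$ for the loans of $X_l$ and $y_0$ for the new idle balances. Then
\begin{equation}
 \zeta_l(\omega_l)=0,\qquad y_0+\sum_l\zeta_l=y_*+\sum_l\nu_l.
 \label{eq:swap}
\end{equation}

From this point consider $2L$ alternative continuations, indexed by $t\in[L]$ and a sign $\epsilon$. Put $P=\{l:W_{tl}=\epsilon\}$. The probes indexed by $P$ repay, and the ordinary groups indexed by $P$ borrow again. If the policy gives them loans $\nu'_l$, the idle balances become
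\[
 y_{t,\epsilon}=y_0+\sum_{l\in P}(\zeta_l-\nu'_l).
\]
Suppose that in some continuation one of the $\nu'_l$ has signature farther than $L^{-2}$ from $v$. Exchanging the remaining probes for the remaining groups then proves the claim. Otherwise, for every $t$, $\epsilon$, and $\phi\in\{u_t,u_t^2\}$,
\begin{equation}
 \Bigl|y_{t,\epsilon}(\phi)-y_0(\phi)-\sum_{l\in P}(\zeta_l-\nu)(\phi)\Bigr|\le\frac{|P|}{L^2}.
 \label{eq:approx}
\end{equation}
We show that this is impossible. For each $t$, the two sets $P$ partition $[L]$.

\proofstep{Step 1: the first moments are large.}
Take $\phi=u_t$, subtract the estimates for the two signs, and sum over $t$. By~\eqref{eq:hadamard} and~\eqref{eq:swap},
\begin{align*}
 \sum_t\bigl(y_{t,-}(u_t)-y_{t,+}(u_t)\bigr)
 &\ge\sum_l\sum_tW_{tl}\,(\nu-\zeta_l)(u_t)-1\\
 &=\sum_l(\nu-\zeta_l)(\omega_l)-1\ge\frac L2-1.
\end{align*}

\proofstep{Step 2: the second moments are small.}
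Take $\phi=u_t^2$ and add the estimates for the two signs. By~\eqref{eq:swap},
\begin{align*}
 y_{t,+}(u_t^2)+y_{t,-}(u_t^2)
 &\le(y_0+y_*)(u_t^2)+\sum_l(\nu_l-\nu)(u_t^2)+\frac1L\\
 &\le(y_0+y_*)(u_t^2)+\frac2L.
\end{align*}
Since $\sum_tu_t^2\le1$, the sum over $t$ is at most $2A+2\le4A$.

\proofstep{Step 3: idle balances are nonnegative.}
The $2L$ measures $y_{t,\epsilon}$ have total mass at most $2LA$. Cauchy--Schwarz gives
\[
 \frac L2-1\le\sum_{t,\epsilon}|y_{t,\epsilon}(u_t)|\le\sqrt{2LA\cdot4A}\le\frac L{\sqrt8},
\]
where the last step uses $L\ge64A^2$. This is false because $L\ge64$.
\end{proof}

\begin{proof}[of Proposition~\ref{prop:whole}]
Let the $n$ chosen types borrow. At a book at rest, write $\nu_j$ for the loans of ordinary group $j$, and put
\[
 v_j=\nu_j(\psi),\qquad\Phi=\sum_{j=1}^G\|v_j\|^2\in[0,2G].
\]
We give a round of requests that starts at any such book, ends at rest, and raises $\Phi$ by at least one. Playing $2G+1$ rounds then yields a contradiction.

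\proofstep{Step 1: find a cluster.}
Each probe group reaches at most $wK$ original units of capital. Hence $\sum_j\nu_j(1-\omega_l)\le K\le G/4$ for every $l$. Averaging over $l$ and applying Markov's inequality, at least $G/2$ groups have $\nu_j(\bar\omega)\ge1/2$.

Divide $[-1,1]^{2L}$ into $(2L^4)^{2L}$ cubes of side $L^{-4}$, each of diameter at most $L^{-3}$. By~\eqref{eq:room}, some set $Q$ of $L^6$ such groups has all its signatures in one cube. Let $\nu$ be the current loans of one member of $Q$. Keep $\nu$ and $v=\nu(\psi)$ fixed during the round.

\proofstep{Step 2: separate it.}
Split $Q$ into $L^5$ blocks of $L$ groups, and apply Claim~\ref{cl:split} to each block in turn. Since loans are never moved, treating one block changes no signature outside it. Let $v'_j$ be the final signatures. Then
\[
 \sum_{j\in Q}\|v'_j-v\|^2\ge L^5L^{-4}=L,\qquad
 \sum_{j\in Q}\|v_j-v\|^2\le L^6L^{-6}=1.
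\]

\proofstep{Step 3: account for the capital.}
Let $y$ and $y'$ be the idle balances before and after the round. Conservation at each account gives $\sum_{j\in Q}(v'_j-v_j)=(y-y')(\psi)$. This vector has norm at most $2\sqrt2A$, and $\|v\|\le\sqrt2$. The change in $\Phi$ is therefore
\[
 \sum_{j\in Q}\bigl(\|v'_j-v\|^2-\|v_j-v\|^2\bigr)+2\Bigl\langle v,\sum_{j\in Q}(v'_j-v_j)\Bigr\rangle
 \ge L-1-8A\ge1.
\]
\end{proof}

The policy fails on a sequence of $O(GL^6w)=O(N\log^6N)$ unit loans. The obstruction thus appears after only polylogarithmically many turnovers of the book.

\section{Related work and conclusion}
The lending model, the batch frontier, and the projective designs are due to Chitra, Schneider, and Thogiti~\cite{CST}. Their problem descends from process flexibility~\cite{JordanGraves}. Work on sparse flexibility has treated online stochastic demand~\cite{AWZ} and optimal sparsity for a permitted fractional loss~\cite{LNWX}. We require exact service on every history.

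Revolving service is a divisible form of wide-sense nonblocking matching. Feldman, Friedman, and Pippenger~\cite{FFP} showed that expansion supports matching with deletions, and Bauwens and Zimand~\cite{BZ} give related Hall-type theorems. These results lose at least a constant factor in capacity, which here would mean linear surplus. Haxell's tree-embedding theorem~\cite{Haxell} avoids such a loss, and Dragani\'c, Krivelevich, and Nenadov~\cite{DKN} develop embeddings with removals. Claim~\ref{cl:witness} is an adaptation of this line of work. Claim~\ref{cl:policy} takes the reservation method of~\cite{Aggarwal,DN} to nearly full utilization.

The averaging in Proposition~\ref{prop:physical} is the K\H{o}v\'ari--S\'os--Tur\'an count~\cite{KST}, and the same logarithm appears in bounds for dispersers~\cite{RT} and bipartite holes~\cite{ASSW}. Holes of order $q^{3/2}$ in projective planes are known~\cite{MW}. Our contribution on this side is to show that holes govern the capital needed under repayment, and to derive its price.

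The potential in Proposition~\ref{prop:whole} is in the spirit of the carpool lower bounds of Ajtai et al.~\cite{Ajtai}, where an adversary repeatedly pairs participants with equal balances. There an indivisible choice separates the pair. Lower bounds for balls and bins with deletions~\cite{BK} also concern indivisible items. Our policy may split loans arbitrarily, so separation has to come from the permissions. Claim~\ref{cl:split} supplies it, and we know of no earlier argument of this kind.

Two gaps remain. The leading constant for revolving service is determined only within the factor in~\eqref{eq:frontier}. For whole-loan service, the exponent of $\log N$ lies between $1/4$ and $1/2$. Neither gap affects the main conclusion. In this model, a facility that promises to lend through every sequence of repayments, without refinancing, cannot operate at square-root cost. A batch certificate does not establish that promise, and a curator should also bound the holes in the permission graph.

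\appendix
\section{Estimates for the random designs}

\subsection{The graph in Claim~\ref{cl:policy}}
\label{app:policy}
Recall that $pm=2\ln N$ and $\tau=15\ln N$. For fixed sets with $|U|=|S|=j\le m$, the count $e(U,S)$ is binomial with mean $pj^2$. Hence
\[
 \Pr[e(U,S)\ge\tau j]\le(epj/\tau)^{\tau j}\le(2e/15)^{\tau j}\le N^{-15j}.
\]
There are at most $N^{2j}$ such pairs, so (i) fails with probability at most $\sum_{j\ge1}N^{-13j}$.

For $|U|=m$ and $|S|=80m$, the mean is $160m\ln N$. Markov's inequality applied to $\exp(-e(U,S))$ gives
\[
 \Pr[e(U,S)<\tau m]\le\exp\bigl(\tau m-160(1-1/e)\,m\ln N\bigr)\le N^{-86m}.
\]
There are at most $N^{81m}$ such pairs, which proves (ii).

Each type has a binomial degree with mean $pM_0=\Omega(N^\varepsilon)$. By Chernoff's bound and a union bound, all degrees lie in $[pM_0/2,\,2pM_0]$ with probability $1-o(1)$. Multiplying by the balance $C/M_0$ proves (iii).

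\subsection{Small sets in Proposition~\ref{prop:frontier}}
\label{app:small}
Here $p=o(1)$ and $pM_0\ge pC=\Theta(m)$, with $m=\Theta(\sqrt{N\ln N})$. Fix an integer constant $j_0$ with $j_0pC/2\ge m$. For a set $U$ of size $1\le j\le j_0$, the number $|N_H(U)|$ is binomial with mean $(1-o(1))jpM_0=\Omega(\sqrt N)$. A relative deviation of $N^{-1/8}$ has probability $\exp(-\Omega(N^{1/4}))$, and there are $O(N^{j_0})$ such sets. With probability $1-o(1)$, all of them therefore satisfy
\[
 a(N_H(U))=(1+o(1))\,|U|\,pC.
\]
Singletons give $K=(1+o(1))pC$. Sets of size at most $j_0$ reach at least $|U|$ units, since $pC\to\infty$. Every larger set contains a set of size $j_0$ and so reaches at least $m$ units. Thus $a(N_H(U))\ge|U|$ whenever $|U|\le m$.

\end{document}
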